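# Classification of Multiple Nonlinear Operators That Are Neural Networks in Each Argument

Claude

*Autonomous unpublished manuscript*

The multiple nonlinear operator network of Back and Chen has three arguments, and it becomes an ordinary one-hidden-layer network whenever two of them are frozen. We ask which other models have this property, and answer the question for logistic and tanh units and any number of arguments. The models are exactly the finite sums of certain rational gates, applied to multi-affine forms in disjoint groups of arguments. Multiplicative gating, concatenation, softmax gating and higher-order units are special cases, and no finite list of gates suffices.

## 1 Introduction

Chen & Chen (1995) approximated nonlinear operators by replacing the output weights of one network with other networks. Back & Chen (2002) repeated this replacement, so that a gating input selects among many operators while the weights stay fixed. Approximation rates for such architectures are now known (Weihs, Sun, Zhang & Schaeffer 2025, Weihs & Schaeffer 2026). Other ways for one input to control the response to another include higher-order units (Giles & Maxwell 1987), softmax gates (Jacobs, Jordan, Nowlan & Hinton 1991) and hypernetworks (see Galanti & Wolf 2020). These works start from a chosen mechanism. We instead start from a property of the Back–Chen model, that it is an ordinary network in each argument, and ask which mechanisms it permits.

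Related questions have a long history in function theory. Separately rational functions are rational by a theorem of Hurwitz, and separately polynomial functions are polynomials (see Palais 1978, Kiss & Laczkovich 2021). The closest precedent we know is Ronkin's (1978) work on entire functions that are exponential polynomials in each variable, where multi-affine exponents already appear. Sigmoidal networks are neither rational nor entire. Their complex poles have been used to identify the weights of a given architecture (Fefferman 1994, Vlačić & Bölcskei 2021), and we borrow the idea of separating neurons by their poles.

In the next section we prove a theorem of Hurwitz–Ronkin type for *quotients* of exponential polynomials, assuming only continuity on a real domain. We then derive the classification and give an example. No bound on the number of neurons and no regularity of the weights is assumed.

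## 2 Models That Are Networks in Each Argument

### 2.1 Networks, Forms and Gates

The model of Back & Chen (2002) is a finite sum of terms

$$c\,g(\varphi\cdot z+\rho)\,g(\xi\cdot u+\theta)\,g(\omega\cdot y+\varsigma), \tag{1}$$

where $z$ and $u$ are vectors of samples of the gating and input signals, and $y$ is the output location. We take $g(t)=1/(1+e^{-t})$, which also covers $\tanh t=2g(2t)-1$. A *network* is a finite sum

$$c_0+\sum_a c_a\,g(w_a\cdot v+\theta_a) \tag{2}$$

with real parameters.

Consider arguments $v_i\in U_i$, $i=1,\dots,k$, where $U_i\subseteq\mathbb R^{n_i}$ is nonempty, open and convex. Put $U=\prod_i U_i$. A *slice* of a function is obtained by freezing all arguments but one. The function is *separately a network* if, in each argument, almost every slice is a network.

A *form* is a function that is affine in each $v_i$ and vanishes at the origin. We regard the real forms as a vector space $\Lambda$ over $\mathbb Q$. For each $i$ we have $\Lambda=\Lambda_i\oplus\Lambda^i$, where forms in $\Lambda_i$ do not depend on $v_i$ and forms in $\Lambda^i$ are linear in $v_i$.

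A *gate* on a box in $\mathbb R^r$ is a function

$$\Phi(t_1,\dots,t_r)=R(e^{t_1},\dots,e^{t_r}), \tag{3}$$

with $R$ real and rational, that is separately a network in the scalars $t_j$. Constants count as gates.

Suppose that $A_1,\dots,A_r$ are nonzero forms depending on disjoint sets of arguments. Then $A=(A_j)$ maps $U$ onto the box $\prod_jA_j(U)$ and is a submersion off a null set. By the theorems of Sard and Fubini, a property holds almost everywhere in the box exactly when it holds at $A(v)$ for almost every $v$.

### 2.2 Quotients of Exponential Polynomials

For a field $\kappa$ and a torsion-free abelian group $M$, let $\kappa[M]$ be the group algebra with basis $e^\lambda$, $\lambda\in M$. Let $\kappa(M)$ be its field of fractions. Exponentials of distinct forms are linearly independent over the polynomials. Thus $\mathbb C(\Lambda)$ is a field of almost everywhere defined functions, whose nonzero members vanish only on null sets.

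Finitely many elements of $\kappa[M]$ lie in a Laurent polynomial ring, which has unique factorization. Coprime elements remain coprime when the lattice of exponents is enlarged, because the larger ring is a free module over the smaller. Every fraction therefore has a reduced form, unique up to a unit $ce^\lambda$. The same holds with polynomial coefficients.

The first lemma is a standard kind of Kummer argument (compare Zilber 2006).

**Lemma 1** *Let $\kappa$ be a finitely generated extension of $\mathbb C$, let $M$ be a $\mathbb Q$-vector space, and let $L$ be a finite extension of $K=\kappa(M)$. If $\alpha\in L^\times$ has an $m$th root in $L$ for every $m$, then $\alpha=ce^\lambda$ with $c\in\mathbb C$ and $\lambda\in M$.*

**Proof.** Write $L=K(\beta)$. Choose a finitely generated subgroup $M_0\subseteq M$ such that $\kappa(M_0)$ contains the coefficients of the minimal polynomial of $\beta$ and the coordinates of $\alpha$ in the power basis. Put $L_0=\kappa(M_0)(\beta)$. Each character $\psi:M/M_0\to\mathbb C^\times$ acts on $L$ by $e^\lambda\mapsto\psi(\lambda)e^\lambda$, fixing $\kappa$, $\beta$ and $\alpha$.

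Let $\eta^m=\alpha$ with $\eta\in L$. Then $\psi\eta=\epsilon(\psi)\eta$, where $\epsilon(\psi)^m=1$, and each coordinate of $\eta$ satisfies the same equation. Write a nonzero coordinate in reduced form $P/Q$, with the exponent $0$ occurring in $Q$. Uniqueness of reduced forms gives $\psi Q=Q$ and $\psi P=\epsilon(\psi)P$.

Characters separate the points of $M/M_0$. Hence the exponents of $Q$ lie in $M_0$, and those of $P$ lie in a single coset $\lambda+M_0$ determined by $\epsilon$, with $m\lambda\in M_0$. So $\eta\in e^\lambda L_0$, and $\alpha\in e^{M_0}(L_0^\times)^m$ for every $m$.

The group $L_0^\times/\mathbb C^\times$ is free abelian, since it embeds in the divisor group of a normal projective model of $L_0$. Its quotient by the finitely generated group $e^{M_0}$ is a direct sum of cyclic groups. There, only the identity is an $m$th power for every $m$. □

An *exponential polynomial* in $z$ is a finite sum $\sum_j p_j(z)e^{w_j\cdot z}$ with complex polynomials $p_j$ and complex vectors $w_j$.

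**Theorem 1** *Suppose that $F:U\to\mathbb C$ is continuous and that, in each argument, almost every slice is a quotient of exponential polynomials. Then $F$ is a quotient of two finite sums $\sum_j p_j(v)e^{\lambda_j(v)}$, with polynomials $p_j$ and complex forms $\lambda_j$. If the slices need only constant $p_j$ and real $w_j$, then $F\in\mathbb C(\Lambda)$.*

**Proof.** For the last assertion, omit polynomial coefficients and use real exponents throughout. We use induction on $k$, the case $k=1$ being trivial. Write $v=(z,v')$, where $z\in\mathbb R^n$ is one argument. Let $K$ be the field of quotients of the asserted kind in $v'$. By Fubini's theorem and induction, $F_z=F(z,\cdot)$ belongs to $K$ for almost every $z$.

*Step 1: a generic slice.* Choose a representation of almost every slice in $z$. A countable union of null sets is null. So there is a bounded non-null set $Y$ of values of $v'$ on which the numbers of terms are fixed, the degrees and the vectors $w_j(v')$ are bounded, and the denominators are nonzero at a common rational point.

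Take an ultrafilter on $Y$ containing no null set, and let $\Omega$ be the corresponding ultrapower of $\mathbb C$. Its elements are functions on $Y$, identified when they agree on a set of the ultrafilter. It is an algebraically closed field containing $K$.

The homomorphisms $\chi:\mathbb R^n\to\Omega^\times$ form a $\mathbb Q$-vector space $\Gamma$, with $\chi^q(z)=\chi(qz)$. It contains the characters $\chi_j(z)=e^{w_j(\cdot)\cdot z}$. The chosen representations give $P,Q\in\Omega[z][\Gamma]$, with $Q\ne0$, such that

$$Q(z)F_z=P(z)\quad\text{for almost every }z. \tag{4}$$

We need the following fact.

(∗) *A nonzero element of $\Omega[z][\Gamma]$ cannot vanish almost everywhere on a nonempty open set.*

Indeed, two distinct characters $\chi,\chi'$ differ at arbitrarily small $h$. The operator $f\mapsto f(\cdot+h)-\chi'(h)f$ lowers the degree of the coefficient of $\chi'$, keeps that of $\chi$, and raises none. Repeating this leaves a single nonzero term $p\chi$ that vanishes almost everywhere on a smaller open set, which is impossible.

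*Step 2: the exponents are forms.* Write $P=HP_0$ and $Q=HQ_0$, with $P_0/Q_0$ reduced and all characters in the group generated by the $\chi_j$. Arrange that the trivial character occurs in $Q_0$ and that one scalar coefficient of $Q_0$ is $1$.

An automorphism $\gamma$ of $\Omega$ over $K$ acts on coefficients, and on characters by composition. It fixes $F_z$, so (4) and (∗) give $P\,\gamma Q=Q\,\gamma P$. Hence $\gamma$ multiplies $P_0$ and $Q_0$ by a common unit. It therefore permutes the finite set $D$ of ratios of characters occurring in $P_0$ or $Q_0$. This set contains those characters themselves.

The automorphisms fixing $D$ pointwise form a normal subgroup of finite index, and the fixed field of the whole group is $K$. Thus every $\chi\in D$ takes its values in a finite extension $L$ of $K$.

Write $\chi(z)=e^{w(\cdot)\cdot z}$ with $w$ bounded on $Y$. For a coordinate vector $\mathbf e_l$, the element $\chi(\mathbf e_l)$ has the $m$th root $\chi(\mathbf e_l/m)\in L$. Lemma 1 gives $e^{w_l}=c_le^{\lambda_l}$ in $\Omega$, for a form $\lambda_l$ in $v'$. On a set of the ultrafilter, the bounded function $w_l-\lambda_l$ takes its values among the logarithms of $c_l$. Only finitely many are possible, so it is constant on a set of the ultrafilter. Consequently $\chi(z)=e^{\lambda(z,\cdot)}$ for a form $\lambda$ that is linear in $z$.

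*Step 3: the coefficients lie in $K$.* Every $\gamma$ now fixes the characters in $P_0$ and $Q_0$. By our normalization, its common unit is $1$. So all coefficients lie in $K$, and after clearing denominators $P_0$ and $Q_0$ are sums of the asserted kind.

Suppose that the continuous function $Q_0F-P_0$ is nonzero somewhere. Then, for almost every $z$ in some open set, it defines a nonzero element of $K$, and (4) forces $H(z)=0$. This contradicts (∗). □

Theorem 1 applies to every activation that is rational in $t$ and finitely many exponentials $e^{wt}$. These include the logistic, sine and SiLU functions.

### 2.3 The Classification

We split quotients by the familiar device of taking iterated constant terms.

**Lemma 2** *Let $M$ be a subspace of a finite-dimensional $\mathbb Q$-vector space $V$. There is a $\kappa$-linear map $\mathrm{ct}_M:\kappa(V)\to\kappa(M)$ that fixes $\kappa(M)$ and sends $\kappa'(N)$ into $\kappa'(M\cap N)$, for every subfield $\kappa'\subseteq\kappa$ and every subspace $N$. For finite families of subspaces,*

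$$\Big(\sum_a\kappa(M_a)\Big)\cap\Big(\sum_b\kappa'(N_b)\Big)\subseteq\sum_{a,b}\kappa'(M_a\cap N_b). \tag{5}$$

**Proof.** Given a linear map $\phi:V\to\mathbb Q$, replace $e^\lambda$ by $\tau^{\phi(\lambda)}e^\lambda$, expand in increasing powers of $\tau$, and take the coefficient of $\tau^0$. This fixes $\kappa(\ker\phi)$. On $\kappa'(N)$ it produces a quotient of $\phi$-homogeneous elements of equal degree, which lies in $\kappa'(N\cap\ker\phi)$. Compose these maps for functionals whose kernels intersect in $M$.

The product $\prod_a(1-\mathrm{ct}_{M_a})$ annihilates $\sum_a\kappa(M_a)$, since each factor preserves every summand and annihilates its own. Expanding the product gives (5). □

**Theorem 2** *A continuous function $F:U\to\mathbb R$ is separately a network if and only if it equals, almost everywhere, a finite sum*

$$F(v)=\sum_l\Phi_l\big(A_{l1}(v),\dots,A_{lr_l}(v)\big), \tag{6}$$

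*where, for each $l$, the $A_{lj}$ are nonzero real forms depending on pairwise disjoint sets of arguments, and $\Phi_l$ is a gate on $\prod_jA_{lj}(U)$.*

**Proof.** Suppose that (6) holds, and freeze all arguments but $v_i$. In each term at most one form varies, and it is affine in $v_i$. The other forms almost always avoid the exceptional values of the gate. So almost every slice is a network. We prove the converse in five steps.

*Step 1: grouping the arguments.* Apply the proof of Theorem 1 with $z=v_i$ and $K=\mathbb C(\Lambda_i)$. Choose $Y$ so that the slices have a fixed number of neurons, and obtain $P/Q$ by putting these over a common denominator. Then

$$P/Q=c_0+\sum_a\frac{c_a}{1+T_a\chi_a},\qquad c_0,c_a,T_a\in\Omega .$$

Each term involves only one $\mathbb Q$-line in $\Gamma$. That proof also identifies $P/Q$ with $F\in K(\Lambda^i)$, where $\Lambda^i$ is embedded in $\Gamma$ by exponentiation. By (5), applied in a finite-dimensional space containing the exponents involved,

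$$F\in\sum_a\mathbb C(\Lambda_i+\mathbb Q\mu_a),\qquad \mu_a\in\Lambda^i .$$

This holds for every $i$. Repeated use of (5) puts $F$ in a finite sum of fields $\mathbb C(N)$, where each $N$ is finite-dimensional and its projection to every $\Lambda^i$ has dimension at most one.

Call two arguments *linked* in a form if one of its monomials contains a coordinate of each. The connected components of this graph split the form uniquely into nonzero *connected* forms on disjoint sets of arguments. A *frame* is the $\mathbb Q$-span of nonzero connected forms on disjoint sets of arguments.

Each $N$ above lies in a frame. To see this, choose $\lambda\in N$ containing every monomial that occurs in $N$, and let $\lambda'\in N$. For each argument $v_i$ occurring in $\lambda$, the projection of $\lambda'$ to $\Lambda^i$ is $q_i$ times that of $\lambda$, with $q_i\in\mathbb Q$. Linked arguments have equal $q_i$. Hence $\lambda'$ is a rational combination of the components of $\lambda$.

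Taking real parts, merging terms and rescaling generators, we obtain

$$F=\sum_M\Phi_M(A_{M1},\dots,A_{Mr_M}). \tag{7}$$

The sum is over distinct frames $M$ with generators $A_{Mj}$. Each $\Phi_M$ has the shape (3), but need not be a gate.

*Step 2: reduction to one term.* We show by induction on $k$ that every sum (7) that is separately a network, whether continuous or not, has a representation (6). For $k=0$ it is constant.

Call a frame *full* if every argument occurs in it. Let $\Phi(A_1,\dots,A_r)$ be the term of a full frame $M$. For $a$ in the box $\prod_jA_j(U)$, let $E_j$ be the substitution $t_j=a_j$. We claim that

$$\Phi^a=\prod_{j=1}^r(1-E_j)\,\Phi\quad\text{is a gate for almost every }a. \tag{8}$$

Assume this, and subtract from $F$ one such $\Phi^a(A_1,\dots,A_r)$ for each full frame. The remainder $F'$ is separately a network, and each of its terms omits an argument.

Let $E_i'$ freeze $v_i$ at the $i$th component of a point of $U$. Then $\prod_i(1-E_i')F'=0$, so $F'$ is a signed sum of its restrictions to fewer arguments. For almost every choice of the point, these restrictions are defined and are separately networks. Splitting their forms into components puts them in the shape (7), and induction applies.

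It remains to prove (8). By symmetry we need only consider slices in $t_1$.

*Step 3: isolating the term.* Let $\mathcal G$ be the complex span of $1$ and the functions $s\mapsto g(qs+\theta)$, with $q\in\mathbb Q$ and $\theta\in\mathbb R$. It is invariant under real translations, and its real-valued members are networks.

Choose an argument $v_i$ occurring in $A_1$, and write $v'$ for the others. Let $F_1$ be the sum of those terms of (7) whose frames lie in $\Lambda_i+\mathbb QA_1$. We can write

$$F_1=f(A_1,\omega(v')),\qquad\omega=(e^{\lambda_1},\dots,e^{\lambda_d}),$$

where the $\lambda_l\in\Lambda_i$ are independent over $\mathbb Q$, and $f(s,\omega)$ is rational in $\omega$ and some $e^{s/m}$.

For almost every $v'$, the gradient $w$ of $A_1$ in $v_i$ is nonzero, and the slice of each term outside $F_1$ has its exponents on a $\mathbb Q$-line other than $\mathbb Qw$. Apply $\mathrm{ct}_{\mathbb Qw}$ to the slice of $F$, written once as (7) and once as a network. This map fixes the slice of $F_1$ and the neurons with weights in $\mathbb Qw$, and sends everything else to constants. Hence $f(\cdot,\omega(v'))\in\mathcal G$.

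The set of positive vectors $\omega$ with $f(\cdot,\omega)\in\mathcal G$ is a countable union of sets, one for each finite list of rational weights. Each is semialgebraic by the Tarski–Seidenberg theorem, so its boundary lies in a proper algebraic set. Since the $e^{\lambda_l}$ are algebraically independent, $\omega(v')$ avoids all these boundaries for almost every $v'$. For such $v'$, we have $f(\cdot,\omega)\in\mathcal G$ for *all* $\omega$ near $\omega(v')$.

List the frames other than $M$ in $F_1$ as $M_b$. Suppose that $M_b$ contained $\sum_j q_jA_j$ with every $q_j\neq0$. Uniqueness of components and fullness of $M$ would give $M_b=M$. So $M\cap M_b$ lies in the union of the coordinate hyperplanes of $M$, and therefore in one of them, say the $j_b$th.

Choose a linear map $\phi_b:\Lambda\to\mathbb Q$ that vanishes on $M_b$ and is the $j_b$th coordinate on $M$. Add further indices $b$, with $M_b=0$, so that each of $2,\dots,r$ occurs among the $j_b$.

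The substitution $e^\lambda\mapsto e^{h_b\phi_b(\lambda)}e^\lambda$ fixes the term of $M_b$ and shifts $t_{j_b}$ by $h_b$ in $\Phi$. For small real $h_b$, it acts on $f$ by translating $s$ and slightly moving $\omega$. Subtract the identity from each of these commuting substitutions, and apply their product to $F_1$. Only the term of $M$ survives. Writing $\Delta_b$ for the difference of step $h_b$ in $t_{j_b}$, we obtain

$$\Big(\prod_b\Delta_b\Big)\Phi(\cdot,t')\in\mathcal G \tag{9}$$

for almost every $t'=(t_2,\dots,t_r)$ and all sufficiently small $h=(h_b)$.

*Step 4: separating the poles.* Put $X_j=e^{t_j}$, and expand $\Phi$ in partial fractions in $X_1$ over $\mathbb C(X_2,\dots,X_r)$. Consider the irreducible factors of the denominator that involve $X_1$, other than $X_1$ itself. Such a factor has *type* $J\subseteq\{2,\dots,r\}$ if its other variables are exactly the $X_j$ with $j\in J$.

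Let $R_J$ collect the fractions belonging to factors of type $J$, and include the Laurent polynomial part in $R_\emptyset$. Put

$$J^c=\{2,\dots,r\}\setminus J,\qquad \Psi_J=\Big(\prod_{b:\,j_b\in J^c}\Delta_b\Big)R_J .$$

These differences do not move the poles of $R_J$. Expanding the remaining differences writes (9) as a signed sum of shifts of the $\Psi_J$. The summands are indexed by pairs $(J,B)$ with $B\subseteq\{b:j_b\in J\cup\{1\}\}$.

Call two poles in the $t_1$-plane *related* if they differ by an element of $\pi\sqrt{-1}\,\mathbb Q$. We show that, for almost every $(t',h)$, no pole of the summand $(J,\emptyset)$ is related to a pole of another summand $(J',B)$.

Such a relation would give a common root in $X_1$ of $p(\zeta X_1,X_2,\dots,X_r)$ and the $B$-shift of $p'$. Here $\zeta$ is a root of unity, and $p,p'$ are factors of types $J,J'$. These two irreducible polynomials are not proportional for generic $h$:

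- If $J'\ne J$, they involve different variables.
- If $J'=J$, then $B\neq\emptyset$, and the shift rescales a variable that occurs in some but not all terms of $p'$.

Their resultant is therefore a nonzero analytic function of $(t',h)$. There are countably many such resultants, which proves the assertion.

Each neuron in $\mathcal G$ has only mutually related poles and stays bounded as $\operatorname{Re}t_1\to\pm\infty$. In a representation of (9), collect the neurons whose poles are related to those of $\Psi_J$. Their sum has the same principal parts as $\Psi_J$. Both are rational in some $e^{t_1/m}$, so they differ only by a constant and, when $J=\emptyset$, by the Laurent polynomial part.

This part is also constant. For $\nu\ne0$, the coefficient of $X_1^\nu$ in the Laurent polynomial part of (9) vanishes, and it equals the corresponding coefficient in $\Psi_\emptyset$ times $\prod_{b:\,j_b=1}(e^{\nu h_b}-1)$. Hence

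$$\Psi_J(\cdot,t')\in\mathcal G \tag{10}$$

for every $J$, almost every $t'$, and almost every small $h$.

*Step 5: removing the differences.* Fix such a $t'$. Keep $t_j$ fixed for $j\in J$, and let it vary for $j\in J^c$. Then $R_J$ moves in a finite-dimensional space $W$ of functions of $t_1$, with coordinates rational in the $e^{t_j}$, $j\in J^c$.

Let $\ell$ be a linear functional on $W$ that vanishes on $W\cap\mathcal G$, and put $\eta=\ell(R_J)$. By (10) and continuity, $\prod_{b:\,j_b\in J^c}\Delta_b$ annihilates $\eta$ at $t'$ for all small $h$. Differentiate once in each of these $h_b$. Since every $j\in J^c$ occurs, $\prod_{b:\,j_b\in J^c}\partial_{j_b}$ annihilates $\eta$ near $t'$, and hence identically.

A function that is both affine in $t_j$ and rational in $e^{t_j}$ is independent of $t_j$. Repeated derivatives can therefore be dropped, leaving $\big(\prod_{j\in J^c}\partial_j\big)\eta=0$. Local integration and analytic continuation give $\prod_{j\in J^c}(1-E_j)\,\eta=0$ identically in the remaining $t_j$ and $a_j$. Since $\ell$ was arbitrary,

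$$\prod_{j\in J^c}(1-E_j)\,R_J\in\mathcal G$$

for almost every $(t_j)_{j\in J}$, wherever the expression is defined. When $J^c$ is empty, this is (10) itself.

Now apply $\prod_{j\in J}(1-E_j)$. For almost every $(t',a)$, this uses only nonexceptional values of $(t_j)_{j\in J}$. Sum over $J$ and apply $1-E_1$, which subtracts a constant. We obtain $\Phi^a(\cdot,t')\in\mathcal G$ for almost every $(t',a)$. Fubini's theorem gives (8). □

For a multiple nonlinear operator $G(u)(y)(z)$, Theorem 2 allows three kinds of term, up to permuting or omitting arguments:

$$\Phi(\varphi\cdot z,\ \xi\cdot u,\ \omega\cdot y),\qquad \Phi\big(A(z,u),\ \omega\cdot y\big),\qquad c\,g\big(A(z,u,y)+\theta\big). \tag{11}$$

The model (1) is the first kind with a product gate. The theorem also shows how the gating input can act on the selected network. Output weights and thresholds may depend nonlinearly on $z$, through the residues and poles of $R$. Input weights are much more rigid. Almost every slice can be written using only rational multiples of the gradients of the forms, and these gradients are affine in $z$.

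### Example

Take scalar arguments $z$ and $u$, and put $X=e^z$ and $Y=e^u$. Multiplicative gating, concatenation and softmax gating correspond to

$$\frac{XY}{(1+X)(1+Y)},\qquad\frac{XY}{1+XY},\qquad\frac{Y}{1+X+Y}. \tag{12}$$

Every slice of each of these needs just one neuron. For further gates, let

$$\Phi_n=\frac{Yq(X)}{p(X)+Yq(X)},\qquad p=\prod_{j=1}^n(X+2j-1),\quad q=\prod_{j=1}^n(X+2j). \tag{13}$$

As a function of $u$, this is one neuron with threshold $\log(q/p)$. For $Y>0$, the denominator changes sign in each interval $-2j<X<-2j+1$, so it has $n$ simple negative roots. Partial fractions then express $\Phi_n$ as a network of $n$ neurons in $z$.

By Eisenstein's criterion, $p(X^m)+Y^mq(X^m)$ is irreducible for every $m$. Thus $p+Yq$ is prime in $\mathbb C[\Lambda]$. In any decomposition of $\Phi_n$ as a sum in $\mathbb C(\Lambda)$, it must divide the reduced denominator of some term. Its exponents are not collinear, so it divides no binomial $1+ce^A$. Hence $\Phi_n$ is not a finite sum of products of neurons, even if the neurons act on arbitrary forms. The same argument applies to the softmax gate.

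In a representation (6) of $\Phi_n$, the forms of the term carrying this prime must span $\mathbb Qz+\mathbb Qu$. The reduced numerator and denominator of that term are Laurent polynomials in two variables, with only finitely many common zeros. So almost every slice of the term in $z$ has poles on at least $n$ different vertical lines. For a fixed gate, the number of such lines is bounded. Therefore no finite list of gates can replace the class (3) in Theorem 2.

## 3 Conclusions

We have determined the continuous models that share with the Back–Chen architecture the property of being a logistic network in each argument. Whatever the dimensions and the numbers of neurons, they are assembled from multi-affine forms and rational gates in at most $k$ scalar variables. The underlying theorem on quotients of exponential polynomials covers several other smooth activations. The results concern exact representation. Whether gates such as (13) improve approximation rates for natural families of dynamical systems remains open.

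## References

Back, A. D. & Chen, T. (2002), 'Universal approximation of multiple nonlinear operators by neural networks', *Neural Computation* **14**(11), 2561–2566.

Chen, T. & Chen, H. (1995), 'Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems', *IEEE Trans. Neural Networks* **6**(4), 911–917.

Fefferman, C. (1994), 'Reconstructing a neural net from its output', *Rev. Mat. Iberoamericana* **10**(3), 507–555.

Galanti, T. & Wolf, L. (2020), 'On the modularity of hypernetworks', arXiv:2002.10006.

Giles, C. L. & Maxwell, T. (1987), 'Learning, invariance, and generalization in high-order neural networks', *Applied Optics* **26**(23), 4972–4978.

Jacobs, R. A., Jordan, M. I., Nowlan, S. J. & Hinton, G. E. (1991), 'Adaptive mixtures of local experts', *Neural Computation* **3**(1), 79–87.

Kiss, G. & Laczkovich, M. (2021), 'Separately polynomial functions', arXiv:2101.03094.

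Palais, R. S. (1978), 'Some analogues of Hartogs' theorem in an algebraic setting', *Amer. J. Math.* **100**(2), 387–405.

Ronkin, A. L. (1978), 'Quasipolynomials', *Funct. Anal. Appl.* **12**, 321–323.

Vlačić, V. & Bölcskei, H. (2021), 'Affine symmetries and neural network identifiability', *Advances in Mathematics* **376**, 107485.

Weihs, A. & Schaeffer, H. (2026), 'Multiple neural operators achieve near-optimal rates for multi-task learning', arXiv:2605.22724.

Weihs, A., Sun, J., Zhang, Z. & Schaeffer, H. (2025), 'A deep learning framework for multi-operator learning: architectures and approximation theory', arXiv:2510.25379.

Zilber, B. (2006), 'Covers of the multiplicative group of an algebraically closed field of characteristic zero', *J. London Math. Soc.* **74**(1), 41–58.
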